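# A Short Proof of Weak Immunity against the "More for Less"-Paradox in Infinite Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althoefer and Schaefer proved that a nonnegative, countably infinite cost matrix without bad quadruples is weakly immune against the "more for less"-paradox: lowering supplies and demands, while keeping their totals equal, never raises the infimum cost. Their proof reduces the problem to the finite theorem of Deineko, Klinz, and Woeginger. This note gives a short direct proof. The required plan is written down explicitly, and neither a truncation nor the finite theorem is used.

The same construction yields a plan that is no more expensive than the given one if the smaller problem has finite total supply, or if supply and demand are lowered by the same finite total amount. In particular, it reproves the finite theorem.

**Keywords:** transportation problem - infinite transportation problem - transportation paradox - bad quadruple

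## 1 Introduction

A transportation problem $(C,a,b)$ consists of a cost matrix $C=(c_{ij})$, a supply vector $a=(a_i)$, and a demand vector $b=(b_j)$. All entries are nonnegative real numbers, and the indices run through $\mathbb N=\{0,1,2,\dots\}$. The problem is always assumed to be balanced, that is, $\sum_i a_i=\sum_j b_j$, where the common value may be $\infty$. A *plan* for $(C,a,b)$ is a nonnegative matrix $x=(x_{ij})$ with

$$\sum_j x_{ij}=a_i\quad\text{for all } i,\qquad \sum_i x_{ij}=b_j\quad\text{for all } j.$$

For every nonnegative matrix $w$, whether or not it is a plan, put

$$\operatorname{cost}(w)=\sum_{i,j}c_{ij}w_{ij}\in[0,\infty].$$

This quantity is additive and monotone in $w$, and the order of summation is irrelevant. We write $\mathrm{TP}(C,a,b)$ for the infimum cost of a plan. Inequalities, minima, and maxima of vectors or matrices are understood entrywise.

Charnes & Klingman [3] and Szwarc [7] observed in 1971 that shipping more can cost less. A matrix for which this never happens is called *immune*. An obstruction to immunity is a *bad quadruple*, that is, a choice of rows $i\ne k$ and columns $j\ne l$ with $c_{il}+c_{kj}<c_{ij}$. For finite matrices there is no other obstruction.

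**Theorem 1.1 (Deineko, Klinz, Woeginger [5])** *A finite nonnegative cost matrix is immune exactly when it has no bad quadruple.*

Immune matrices have since been used in the study of transportation problems with interval data [4]. Althoefer and Schaefer [1] treated infinite matrices. They showed that the paradox can then occur without a bad quadruple, but only by an arbitrarily small margin. The latter statement is their main theorem and is Theorem 3.1 below.

Their proof, the only earlier one known to us, cuts off a finite block and splits a column to balance it. It then adds a row and a column of infima, applies Theorem 1.1 to the resulting matrix, and estimates the infinite remainder separately. To remove the margin when the total supply is finite, they add a compactness argument.

The proof given here rescales the given plan once by rows and once by columns, keeps almost all of the common part of the two results, and ships the rest arbitrarily. Several ingredients have earlier sources. Bounding an arbitrary plan by row and column infima, and completing a plan by the north-west rule, are both taken from [1]; the few lines needed are included. Scaling down a matrix and then repairing its marginal sums is the pattern of the rounding procedure of Altschuler, Weed, and Rigollet [2, Algorithm 2]. Keeping the minimum of two measures is familiar from maximal couplings [6]. Our contribution is to combine these devices so that the discarded shipments pay for the repair, and to use a factor $1-\delta$ to keep the remainder balanced when the totals are infinite.

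Section 2 recalls why an error term is needed. Section 3 proves the main theorem, gives two cases without an error term, and derives the quadruple characterization. Section 4 collects some remarks. No proof depends on a cited result.

## 2 An Example in which the Error Term is Needed

The following example is from [1]. Let $c_{ii}=2^{-i}$, and let $c_{ij}=2^{-i}+2^{-j}$ for $i\neq j$. There is no bad quadruple, because $c_{ij}\le 2^{-i}+2^{-j}\le c_{il}+c_{kj}$. Take

$$a=(0,1,1,\dots),\qquad a'=b=b'=(1,1,1,\dots).$$

The identity matrix is a plan for $(C,a',b')$ of cost $2$. In any plan for $(C,a,b)$, column $j$ costs at least $2^{-j}$. Column $0$ costs strictly more than $1$, since row $0$ has nothing to ship. Hence every plan for the smaller problem costs more than $2$.

## 3 Weak Immunity by Rescaling

### 3.1 Arbitrary Totals

**Theorem 3.1 (Althoefer, Schaefer [1, Theorem 3.1])** *Let $C$ be a nonnegative cost matrix with no bad quadruple. Let $(C,a,b)$ and $(C,a',b')$ be balanced problems, with finite or infinite totals, such that $a\le a'$ and $b\le b'$. For every plan $x'$ for $(C,a',b')$ and every $\varepsilon>0$ there is a plan $x$ for $(C,a,b)$ with*

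$$\operatorname{cost}(x)\le\operatorname{cost}(x')+\varepsilon .$$

The hypothesis on $C$ enters only through the following lemma, a variant of [1, Theorem 3.2]. We prove the lemma first and the theorem afterwards.

**Lemma 3.2** *Let $C$ be a nonnegative cost matrix with no bad quadruple. Let $f$ be a nonnegative matrix with finite row sums $r_i$, and let $g$ be a nonnegative matrix with finite column sums $s_j$. Suppose that $\sum_i r_i=\sum_j s_j$, possibly $\infty$. Then $(C,r,s)$ has a plan, and each of its plans $z$ satisfies*

$$\operatorname{cost}(z)\le\operatorname{cost}(f)+\operatorname{cost}(g).$$

**Proof of Lemma 3.2:**
Let $R$ be the common total. Cut $[0,R)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $r_0,r_1,\dots$, and also into consecutive intervals $J_0,J_1,\dots$ of lengths $s_0,s_1,\dots$. The lengths of the intersections $I_i\cap J_j$ form a plan. (This is the north-west rule.)

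Put $d_i=\inf_l c_{il}$ and $e_j=\inf_k c_{kj}$. The inequality $c_{ij}\le c_{il}+c_{kj}$ holds for all indices: by hypothesis if $k\ne i$ and $l\ne j$, and by nonnegativity otherwise. Hence $c_{ij}\le d_i+e_j$, and every plan $z$ satisfies

$$\operatorname{cost}(z)\le\sum_i d_ir_i+\sum_j e_js_j=\sum_{i,j}d_if_{ij}+\sum_{i,j}e_jg_{ij}\le\operatorname{cost}(f)+\operatorname{cost}(g).\qquad\blacksquare$$

**Proof of Theorem 3.1:**
The idea is to meet the supplies with one part of $x'$ and the demands with another, and to pay for their overlap essentially only once. Fix $\delta\in(0,1]$ and define, with $0/0=0$,

$$u_{ij}=\frac{a_i}{a'_i}\,x'_{ij},\qquad v_{ij}=\frac{b_j}{b'_j}\,x'_{ij},\qquad y=(1-\delta)\min(u,v). \tag{3.1}$$

Then $u$ has row sums $a_i$, $v$ has column sums $b_j$, and $u,v\le x'$. After shipping $y$, the remaining supplies and demands are

$$r_i=a_i-\sum_j y_{ij},\qquad s_j=b_j-\sum_i y_{ij}.$$

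These are the row sums of $u-y\ge0$ and the column sums of $v-y\ge 0$, respectively. They are balanced:

$$\sum_i r_i=\sum_j s_j. \tag{3.2}$$

Indeed, if $\sum_i a_i<\infty$, both sides equal $\sum_i a_i-\sum_{i,j}y_{ij}$. Otherwise both sides are infinite, because $r_i\ge\delta a_i$ and $s_j\ge\delta b_j$.

Lemma 3.2, applied to $f=u-y$ and $g=v-y$, provides a plan $z$ for $(C,r,s)$. Then $x=y+z$ is a plan for $(C,a,b)$. Since

$$y+(u-y)+(v-y)=\max(u,v)+\delta\min(u,v)\le(1+\delta)\,x',$$

we obtain

$$\operatorname{cost}(x)\le\operatorname{cost}(y)+\operatorname{cost}(u-y)+\operatorname{cost}(v-y)\le(1+\delta)\operatorname{cost}(x'). \tag{3.3}$$

If $\operatorname{cost}(x')$ is finite, choose $\delta$ with $\delta\operatorname{cost}(x')\le\varepsilon$. If it is infinite, any $\delta$ will do. $\blacksquare$

### 3.2 Finite Totals and Finite Differences

The assumption $\delta>0$ was used only for (3.2). Whenever (3.2) holds with $\delta=0$, the error term disappears.

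**Theorem 3.3** *In the setting of Theorem 3.1, suppose that one of the following conditions holds:*

*(i) $\sum_i a_i<\infty$;*

*(ii) $\sum_i(a'_i-a_i)=\sum_j(b'_j-b_j)<\infty$.*

*Then for every plan $x'$ for $(C,a',b')$ there is a plan $x$ for $(C,a,b)$ with $\operatorname{cost}(x)\le\operatorname{cost}(x')$.*

In [1], case (i) follows from the main theorem together with a separate theorem on the existence of optimal plans. That existence theorem is neither needed nor reproved here. Case (ii) is not stated in [1].

**Proof of Theorem 3.3:**
Take $\delta=0$ in (3.1). By (3.3) it suffices to check (3.2). In case (i) the argument given above applies unchanged.

In case (ii), let $D$ be the common finite value, and put $h=x'-\max(u,v)\geq 0$. The entries of $x'-u$ sum to $D$, and so do those of $x'-v$. Since $h\le x'-u$, the entries of $h$ have a finite sum $H$. Now

$$u-y=(x'-v)-h,\qquad v-y=(x'-u)-h,$$

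so both sides of (3.2) equal $D-H$. $\blacksquare$

### 3.3 The Quadruple Characterization

**Corollary 3.4** *A nonnegative cost matrix $C$ has no bad quadruple if and only if*

$$\mathrm{TP}(C,a,b)\le \mathrm{TP}(C,a',b')$$

*for all balanced problems $(C,a,b)$ and $(C,a',b')$ with $a\le a'$ and $b\le b'$.*

**Proof:**
If there is no bad quadruple, apply Theorem 3.1 and take infima. Conversely, let $c_{il}+c_{kj}<c_{ij}$ with $i\neq k$ and $j\neq l$. The problem whose only supply and demand are one unit at source $i$ and one unit at sink $j$ has optimal cost $c_{ij}$. Add one unit of supply at $k$ and one unit of demand at $l$. The enlarged problem has a plan of cost $c_{il}+c_{kj}<c_{ij}$. $\blacksquare$

## 4 Concluding Remarks

- All proofs in Section 3 apply verbatim to finite index sets, where $\delta=0$ may always be taken. Thus Theorem 1.1 is a consequence of the argument.
- At the other extreme, $\delta=1$ gives $y=0$, and $z$ may be any plan for $(C,a,b)$. Then (3.3) says that every such plan costs at most $2\operatorname{cost}(x')$, which is [1, Theorem 3.2].
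- In the example of Section 2, the two problems differ by one unit of supply and no demand. This is compatible with balance only because the totals are infinite. By Theorem 3.3 (ii), any example of this kind in which both differences have finite sums must have two different sums.

## References

[1] I. Althoefer, A. Schaefer, *The "More for Less"-Paradox in Transportation Problems with Infinite-Dimensional Supply and Demand Vectors*, manuscript, Friedrich-Schiller-University Jena (2004).

[2] J. Altschuler, J. Weed, P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Advances in Neural Information Processing Systems 30 (2017), arXiv:1705.09634.

[3] A. Charnes, D. Klingman, *The more-for-less paradox in the distribution model*, Cahiers du Centre d'Etudes de Recherche Opérationnelle 13 (1971) 11-22.

[4] C. D'Ambrosio, M. Gentili, R. Cerulli, *The optimal value range problem for the interval (immune) transportation problem*, Omega 95 (2020).

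[5] V.G. Deineko, B. Klinz, G.J. Woeginger, *Which matrices are immune against the transportation paradox?*, Discrete Applied Mathematics 130 (2003) 495-501.

[6] T. Lindvall, *Lectures on the Coupling Method*, (Wiley, New York, 1992).

[7] W. Szwarc, *The transportation paradox*, Naval Research Logistics Quarterly 18 (1971) 185-202.
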